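# The power envelope for testing cross-section independence in large panels against smoothed local alternatives with arbitrary copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual tests of error cross-section independence examine pairs of units, although non normal errors can be dependent in ways that no pair reveals. This paper determines the best power of any test when the dimensions $n$ and $T$ are proportional, the errors are i.i.d. over time, and power is averaged over the labellings of the units. The copula is arbitrary, subject to two conditions. Its squared Hermite correlations of each order have a bounded sum, and the normal scores contain an independent Gaussian component, which may be arbitrarily small.

Along a subsequence, and for almost every noise level and ratio $n/T$, the envelope at level $\alpha$ is $p+(1-p)\Phi(\sigma-z_\alpha)$. Here $p$ is the power available at vanishing size, and $\sigma^2$ is an explicit series. Outside an event of vanishing null probability, all the information lies in cycles, paths and stars of nonlinear pairwise correlations, weighted by cross-sectional aggregates. For the contiguous alternatives covered by this result, and under regularity conditions on the margins and regressors, rank tests based on within residuals attain the envelope. Against the same alternatives, one fixed rank test has power above its level whenever any test has.

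## 1. Introduction

We work with the fixed effects panel model
$$y_{it}=\mu_i+x_{it}'\beta+\nu_{it},\qquad 1\le i\le n,\quad 1\le t\le T,\tag{1.1}$$
where $\mu_i$ is a unit effect and $x_{it}$ is a vector of exogenous regressors of fixed dimension. The error vectors are i.i.d. over time and have continuous margins. The hypothesis under test is
$$H_0:\quad \nu_{1t},\dots,\nu_{nt}\ \text{ are mutually independent.}$$
Limits are taken in the simultaneous scheme
$$\text{SIM-L:}\qquad n\to\infty,\quad T=\lfloor\tau n\rfloor,\quad n/T\to c=1/\tau\in(0,\infty).$$

The standard procedures use pairwise residual correlations. The Lagrange multiplier (LM) test of Breusch and Pagan (1980) sums their squares, and the CD test of Pesaran (2004) sums the correlations themselves. Pesaran, Ullah and Yamagata (2008) and Baltagi, Feng and Kao (2012) correct the LM test for large panels. Li and Yao (2021) allow non normal errors and propose a power enhanced test (PET), based on the trace of the fourth power of the correlation matrix. Huang, Li and Yao (2023) extend both tests to further models and leave open the power obtained with other exponents.

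Without normality, a gap opens between the hypothesis and these tests. Errors may share a volatility factor, be correlated only in certain states of the economy, crash together, or interact in groups of three or more. How far can power be enhanced against such dependence, and which statistics are needed?

Theorem 3.1 answers both questions for all copulas satisfying a locality condition (A1) and a smoothing condition (A2). It holds along a subsequence, for almost every noise level and $\tau$, and for power averaged over labellings. No factor or network structure is assumed. The optimal test has two parts. One rejects on an event of vanishing null probability, as in the power enhancement principle of Fan, Liao and Yao (2015). The other is a linear combination of asymptotically normal statistics built from pairs of units and cross-sectional aggregates. Statistics that track an interaction of three or more particular units add nothing to this second part.

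Theorem 4.1 makes the second part feasible in model (1.1). For contiguous alternatives, and under a regularity condition (B), not knowing the slope or the margins costs no power.

Section 2 describes the alternatives and earlier results. Sections 3 and 4 state the two theorems, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Local alternatives and existing tests

### 2.1 Alternatives with an arbitrary copula

Let $G_i$ be the distribution function of $\nu_{it}$. The normal scores $Y_{it}=\Phi^{-1}(G_i(\nu_{it}))$ form an $n\times T$ matrix $Y$ with columns $Y_t$. Under $H_0$ its entries are i.i.d. $N(0,1)$, and we call this law $P_0$.

Write $\mathrm{He}_k$ for the monic Hermite polynomials. Let $\xi=\xi^{(n)}$ be any random vector in $\mathbb R^n$ with $N(0,1)$ margins. The alternatives satisfy the following conditions.

**(A1)** For every $d\ge1$,
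$$\sum_{k_1+\dots+k_n=d}\Big\{E\prod_{i=1}^n\mathrm{He}_{k_i}(\xi_i)\Big\}^2=O(1).$$

**(A2)** For a fixed $\theta\in(0,1)$, $Y_t=\theta\xi_t+\sqrt{1-\theta^2}\,\varepsilon_t$. Here the $\xi_t$ are copies of $\xi$, the $\varepsilon_t$ are $N(0,I_n)$, and all these vectors are independent.

For $d=2$, (A1) says that the squared correlations have a bounded sum, which is the local scale of the LM test. By Parseval's identity, (A1) holds whenever the copula of $\xi$ has bounded $\chi^2$ divergence from independence.

Let $P$ be the law of $Y$ under (A2). Let $Q$ be its law after a uniformly random permutation of the units, and put $L=dQ/dP_0$. *Power* means rejection probability under $Q$. For a test that treats the rows of $Y$ symmetrically, this is the power under $P$. For any other test it bounds the worst power over labellings.

Define
$$D_n(K)=\sup_{0\le\psi\le1}\{E_Q\psi-KE_0\psi\}=E_0(L-K)_+,\qquad p(\theta,\tau)=\lim_{K\to\infty}\limsup_nD_n(K).$$
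Then
$$P_0(B_n)\to0\quad\Longrightarrow\quad\limsup_n Q(B_n)\le p(\theta,\tau),\tag{2.1}$$
and $p=0$ means that $Q$ is contiguous to $P_0$.

Adding noise or discarding periods cannot increase $D_n(K)$. Hence $p$ is nondecreasing in both arguments, and so it is continuous almost everywhere. We call $(\theta,\tau)$ *regular* if $p$ is continuous there, or if $p(\theta',\tau)=0$ for some $\theta'>\theta$.

### 2.2 The LM test, the PET and known power bounds

The tests $LM_e$ and PET of Li and Yao (2021) standardise $\operatorname{tr}\hat R_T^2$ and $\operatorname{tr}\hat R_T^4$, where $\hat R_T$ is the residual correlation matrix. Leung and Shao (2017) prove rate optimality of the first statistic for normal data without regressors. Yao, Zhang and Shao (2018) treat nonlinear pairwise dependence, and Bücher and Pakzad (2024) treat dependence of higher order.

Sharp power bounds are known for particular alternatives. They include Gaussian spikes (Onatski, Moreira and Hallin, 2013; Banerjee and Ma, 2018), spikes in non normal noise (Chung, Lee and Lee, 2022; Choo and Lee, 2026), and dense Gaussian covariance perturbations (Hansen, Ploberger and Tong, 2026). Each specifies the form of the dependence.

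The closest structural results concern random graphs. Yu, Zadik and Zhang (2024) show that star counts are optimal among constant-degree tests for any subgraph planted in a dense random graph. Bangachev and Bresler (2025) reduce constant-degree testing of several block models to stars and four-cycles. Our upper bound applies to all tests.

Our statistics follow the orthogonal decompositions of Janson (1994). Using noise to connect polynomials with general tests is a theme of the low-degree literature; see Hsieh et al. (2026) and Chen and Li (2026).

## 3. The power envelope without normality assumption

A *pattern* $H$ is a bipartite multigraph without isolated vertices, taken up to isomorphisms preserving the two sides. It has $v$ unit vertices $a$ and $r$ period vertices $s$, with $k_{as}$ edges between $a$ and $s$. Put $|H|=\sum k_{as}$. Let $\operatorname{aut}(H)$ be the number of vertex automorphisms multiplied by $\prod k_{as}!$. Define
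$$Z_H=\frac1{n^{v/2}T^{r/2}}\sum_{\phi,\psi}\prod_{a,s}\mathrm{He}_{k_{as}}(Y_{\phi(a)\psi(s)}),\qquad \zeta_H=\frac{Z_H}{\sqrt{\operatorname{aut}(H)}},$$
$$t_n(H)=n^{(r-v)/2}\sum_\phi\prod_sE\prod_a\mathrm{He}_{k_{as}}(\xi_{\phi(a)}).$$
The sums run over injective assignments $\phi$ of units and $\psi$ of periods.

A unit vertex is *shared* if it is adjacent to at least two period vertices, and *free* otherwise. Suppose $H$ is connected and each period vertex has at least two neighbours, at most two of which are shared. Delete the free vertices. Turn each period vertex into an edge joining its shared neighbours, adding a new vertex of degree one for each missing end. The result is the *skeleton* of $H$.

We call $H$ **basic** if its skeleton is a cycle, a path or a star. A star is a multigraph in which one vertex meets every edge; parallel edges are allowed.

An edge of the skeleton between units $i$ and $j$ stands for a weighted nonlinear correlation
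$$T^{-1/2}\sum_t\mathrm{He}_k(Y_{it})\,\mathrm{He}_l(Y_{jt})\,g_t .$$
The weight $g_t$ comes from the free vertices. It is a symmetric polynomial in the other scores of period $t$, such as a constant or their standardised mean or dispersion.

**Convention.** We work along a subsequence on which $D_n(K)$ converges for all rational $\theta,\tau$ and integers $K$, and every $t_n(H)$ has a limit $t(H)\in[-\infty,\infty]$. Every subsequence contains one of this kind. Set
$$\delta_H=\frac{\theta^{|H|}\tau^{r/2}\,t(H)}{\sqrt{\operatorname{aut}(H)}},\qquad\sigma^2=\sum_{H\text{ basic}}\delta_H^2,\qquad z_\alpha=\Phi^{-1}(1-\alpha).$$

**Theorem 3.1.** *Assume (A1), (A2) and SIM-L, and work along the above subsequence. Let $(\theta,\tau)$ be regular and put $p=p(\theta,\tau)$. There are events $B_n$ with $P_0(B_n)\to0$ and $Q(B_n)\to p$. If $p=1$, they give a consistent test. If $p<1$, the following hold.*

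*(i) The statistics $\zeta_H$ with $H$ connected converge jointly to independent $N(0,1)$ variables under $P_0$, and to independent $N(\delta_H,1)$ variables under $Q$. Moreover $\sigma<\infty$, and $\delta_H=0$ unless $H$ is basic.*

*(ii) If $J_n\to\infty$ slowly enough, then under $P_0$,*
$$L=(1-p)\exp(\Lambda_n-\sigma^2/2)+o_p(1),\qquad\Lambda_n=\sum_{H\text{ basic},\ |H|\le J_n}\delta_H\zeta_H\Rightarrow N(0,\sigma^2).$$

*(iii) Every sequence of tests of asymptotic level $\alpha$ has upper limiting power at most*
$$p+(1-p)\,\Phi(\sigma-z_\alpha),\tag{3.1}$$
*even if $\beta$, the $\mu_i$ and the $G_i$ are known. The test rejecting on $B_n\cup\{\Lambda_n>\sigma z_\alpha\}$ attains (3.1). If $\sigma=0$, the second event is replaced by an independent event of probability $\alpha$.*

The proof has three steps. Appendix A shows that, unless a consistent test exists, all the $t_n(H)$ are bounded and the $\zeta_H$ are asymptotically normal. Appendix B eliminates the patterns that are not basic. Appendix C shows that $B_n$ is asymptotically independent of the $\zeta_H$ and identifies $L$.

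**Corollary 3.1.** *In the case $p<1$ of Theorem 3.1, $\sigma=0$ if and only if $\delta_H=0$ for every basic pattern with $r\le2$.*

Patterns with one period generalise the CD statistic, and those with two periods generalise the LM statistic. These two families therefore decide whether the Gaussian part of the problem offers any power.

The existing trace tests use only the simplest cycles. Let $C_j$ be the pattern that is a simple cycle through $j$ units and $j$ periods. Let $R_T$ be the sample correlation matrix of the time-centred scores. For normal margins it is also that of the errors.

**Proposition 3.1.** *Under $H_0$ and SIM-L,*
$$\operatorname{tr}R_T^2-E_0\operatorname{tr}R_T^2=cZ_{C_2}+o_p(1),$$
$$\operatorname{tr}R_T^4-E_0\operatorname{tr}R_T^4=c^2Z_{C_4}+4(1+c)c^{3/2}Z_{C_3}+2(3c^2+8c+3)cZ_{C_2}+o_p(1).$$

Since $\operatorname{aut}(C_j)=2j$, this recovers both variances in Li and Yao (2021). That paper identifies the fourth trace with the sum of fourth powers of the correlations. The two differ, and the proof shows that the latter contributes only $o_p(1)$ to the fluctuation of the trace. Both trace tests have limiting power $\alpha$ against every contiguous alternative above whose scores are uncorrelated.

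## 4. Rank tests for the fixed effects model

When regressors are present we assume the following.

**(B)** The regressors are nonrandom. Their time-centred versions satisfy $\max_iT^{-1}\sum_t\|\tilde x_{it}\|^2=O(1)$, and the smallest eigenvalue of $(nT)^{-1}\sum_{i,t}\tilde x_{it}\tilde x_{it}'$ is bounded away from zero. Up to a scale factor in a compact subset of $(0,\infty)$, each $G_i$ has one of finitely many unknown densities with finite variance and finite Fisher information.

Let $\hat\beta$ be the within estimator, rounded to the grid of mesh $(nT)^{-1/2}$. Rank the residuals $y_{it}-x_{it}'\hat\beta$ within each unit. Following Bell and Doksum (1965), draw a fresh $N(0,1)$ sample of size $T$ for each unit and arrange it in the order of these ranks. Call the resulting matrix $\tilde Y$, and put $\tilde\zeta_H=\zeta_H(\tilde Y)$.

Fix positive summable weights $w_H$ and any $J_n'\to\infty$, and define
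$$LM_{\rm rank}=\sum_{H\text{ basic},\ r\le2,\ |H|\le J_n'}w_H\tilde\zeta_H^2 .$$

**Theorem 4.1.** *Assume SIM-L, and either (B) or the absence of regressors.*

*(i) Under $H_0$, $\tilde\zeta_H-\zeta_H=o_p(1)$ for every basic $H$. Also $LM_{\rm rank}\Rightarrow\sum w_HN_H^2$, with independent standard normal $N_H$.*

*(ii) Under the conditions of Theorem 3.1 with $p=0$, the test based on $\Lambda_n(\tilde Y)$ attains the envelope $\Phi(\sigma-z_\alpha)$, for $J_n\to\infty$ slowly enough.*

*(iii) Under the same conditions, the test rejecting for large $LM_{\rm rank}$ has limiting power above $\alpha$ whenever some test of asymptotic level $\alpha$ has.*

The test in (ii) is tuned to the alternative, whereas $LM_{\rm rank}$ is not. Without regressors, $\tilde Y$ has exactly the law $P_0$ under $H_0$. Both tests can then be given exact size for all continuous margins.

## 5. Examples

In each example $\xi$ has bounded $\chi^2$ divergence from $N(0,I_n)$, so (A1) holds. Densities are taken with respect to $N(0,I_n)$, and $U_\theta$ denotes the Ornstein–Uhlenbeck operator, which multiplies Hermite polynomials of degree $d$ by $\theta^d$.

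If $\ell$ is the density of $Y_t$ and $\ell^\pi$ its relabelled version, then $E_0L^2=E_\pi\langle\ell,\ell^\pi\rangle^T$. Suppose this is bounded at some $\theta'>\theta$. Then $(\theta,\tau)$ is regular and $p=0$. Hypercontractivity bounds a moment of $L$ of order above two, so $e^{\sigma^2}=\lim E_0L^2$. We take $n$ even.

### 5.1 A nonlinear weak factor

Let $h$ be bounded with Gaussian mean zero, and let the signs $e_i=\pm1$ sum to zero. Give $\xi$ the density $\frac12\sum_\pm\prod_i\{1\pm e_ih(x_i)/\sqrt n\}$. With $b=\|U_\theta h\|_2^2$ and $q=n^{-1}\sum_ie_ie_{\pi(i)}$,
$$\langle\ell,\ell^\pi\rangle=\tfrac12\sum_\pm\prod_i(1\pm b\,e_ie_{\pi(i)}/n)\le\cosh(bq).$$
Here $\sqrt n\,q\Rightarrow N\sim N(0,1)$, and $\Pr(\sqrt n|q|>x)\le2e^{-x^2/(2+4/n)}$ (Serfling, 1974). The $T$th power of the inner product converges in law to $\exp\{\tau b^2(N^2-1)/2\}$. It is uniformly integrable if $\tau b^2<1$, and in that range
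$$p=0,\qquad\sigma^2=-\tfrac12\{\log(1-\tau b^2)+\tau b^2\}.$$
For even $h$ this is a volatility factor with uncorrelated scores.

### 5.2 Unknown neighbours

Let $\omega(x,y)$ be bounded and symmetric, with Gaussian mean zero in each argument. Give $\xi$ the density $\prod_j\{1+\omega(x_{2j-1},x_{2j})/\sqrt n\}$, and put $b=\|U_\theta\omega\|_2^2$.

The union of the pairing with its image under $\pi$ has $N_j$ cycles of $2j$ edges. Each contributes a factor in $[1,1+(b/n)^j]$ to $\langle\ell,\ell^\pi\rangle$, and the factor equals $1+b/n$ for $j=1$. We have $N_1\Rightarrow\mathrm{Poisson}(1/2)$, $E\binom{N_1}{m}\le1/m!$, $EN_2=O(1)$ and $\sum N_j\le n$. Hence, for all $\theta$ and $\tau$,
$$p=0,\qquad\sigma^2=\tfrac12(e^{\tau b}-1).$$
For $\tau b=3$ the envelope at the 5% level is about 93%. If $\omega$ is even in each argument, the trace tests of Proposition 3.1 have limiting power 5%.

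### 5.3 Joint extremes

Let $1-\Phi(z_n)=2\lambda/n^2$. With probability $\lambda/n$, choose a pair of units uniformly and condition their coordinates to exceed $z_n$. Condition all other coordinates to lie below $z_n$. The margins are then standard normal.

Suppose $\theta^2>3/4$, and choose $3/2<a<2\theta^2$. The event that some period has two scores above $\sqrt{2a\log n}$ has null probability $O(n^{3-2a})$. It occurs with probability tending to one if a pair is ever chosen, because $z_n\sim2\sqrt{\log n}$.

If no pair is chosen, $(\xi_{it})$ is a null array conditioned on an event of limiting probability $e^{-2\lambda\tau}$, so the law of $Y$ is contiguous to $P_0$. Thus $p=1-e^{-\lambda\tau}$, and values of $p$ strictly between 0 and 1 do occur.

## 6. Conclusion

Under (A1) and (A2), at regular parameter values, the best power against a given copula depends on just two numbers, $p$ and $\sigma$. The pairwise approach behind the LM test captures $\sigma$ in full, once it includes nonlinear scores, aggregate weights, and all cycles, paths and stars.

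Some cases remain open. The theorem excludes $\theta=1$ and the null set of irregular parameters. The event $B_n$ is defined through the likelihood ratio, and we have not shown that ranks can reproduce it when $p>0$. Unit-specific slopes and serial dependence are not treated, and finite-sample performance has not been studied.

## Appendix A. Proof of the asymptotic normality in Theorem 3.1

In Appendices A and B we assume only (A1), (A2) and $p(\theta,\tau)<1$. A function of $Y$ is *invariant* if it is unchanged by permutations of rows and of columns. It then has the same law under $P$ and $Q$.

The $Z_H$ are orbit sums of Hermite monomials. Together with the constant, they form an orthogonal basis of the invariant polynomials in $L^2(P_0)$. Also $E_0\zeta_H^2\le1$ and $E_0\zeta_H^2\to1$.

We use three published facts.

**(F1)** (Janson, 1997.) On Gaussian polynomials of bounded degree, the $L^q$ norms with $2\le q<\infty$ are equivalent, uniformly in the dimension. For a tensor $f$ whose $d$ slots range over the cells $(i,t)$, let
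$$I(f)=\sum f(x_1,\dots,x_d):\!Y_{x_1}\cdots Y_{x_d}\!:,$$
where the colons replace each power by the corresponding Hermite polynomial. Then $\|I(f)\|_2\le\sqrt{d!}\,\|f\|_F$. The product $I(f)I(g)$ is the sum, over partial matchings of the slots of $f$ with those of $g$, of $I$ applied to the contracted tensor.

**(F2)** (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3.) Take $T$ independent finite families of centred orthonormal variables. Suppose each linear combination $X$ within a family satisfies $\|X\|_q\le K_q\|X\|_2$ for all $q<\infty$. Let $F$ have degree at most $d$ and $\|F\|_2=1$, with at most one factor from each family in each monomial. Then $\|F\|_q\le C(d,q,K_q)$. The influence of a family is the sum of the squared coefficients involving it. If the largest influence tends to zero, then $E\chi(F)-E\chi(F^G)\to0$ for each $\chi$ with bounded third derivative, where $F^G$ is the same polynomial in independent standard normal variables.

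**(F3)** (Carbery and Wright, 2001.) A Gaussian polynomial of degree at most $d$ and $L^2$ norm one lies in $[-\eta,\eta]$ with probability at most $C_d\eta^{1/d}$.

The first lemma uses the vanishing-contraction argument familiar from Peccati and Tudor (2005).

**Lemma A.1.** *Let $H_1,\dots,H_l$ be distinct connected patterns, and let $G$ be the disjoint union of $j_b$ copies of $H_b$, $1\le b\le l$. Then*
$$\prod_b\mathrm{He}_{j_b}(\zeta_{H_b})-Z_G\prod_b\operatorname{aut}(H_b)^{-j_b/2}\to0\quad\text{in }L^2(P_0).$$

*Proof.* Write $Z_H=I(f_H)$, with one slot for each edge, so that $\|f_H\|_F\le1$. Split the slots of a connected $H$ into two nonempty sets and view $f_H$ as a matrix. Some vertex has slots in both sets. The matrix is block diagonal in the index of that vertex, with $n$ or $T$ blocks of equal Frobenius norm. Hence
$$\text{every such matrix has operator norm }O(n^{-1/2}).\tag{A.1}$$

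Apply the product formula to $I(f_H)I(g)$, where $g$ is a tensor product of kernels of connected patterns. Suppose a matching joins $f_H$ to a factor of $g$ along a nonempty set of slots that is proper in either tensor. By (A.1) and the Cauchy–Schwarz inequality, its contraction has norm $O(n^{-1/2})$.

There remain the empty matching and the complete matchings of $f_H$ with one factor $f_{H'}$. The latter remove that factor and have total coefficient $E_0Z_HZ_{H'}$. After normalisation this is the recursion $x\mathrm{He}_j=\mathrm{He}_{j+1}+j\mathrm{He}_{j-1}$, up to $o(1)$ in $L^2$.

Induction and (F1) now give the claim with a tensor product in place of $f_G$. The two tensors differ only where indices coincide, so their difference has norm $O(n^{-1/2})$. ∎

**Lemma A.2.** *Let $g$ be a polynomial of bounded degree in one column $Y_t$. For each $q<\infty$,*
$$\|g\|_{L^q(P)}\le C\|g\|_{L^2(P_0)}\le C'\|g\|_{L^2(P)}.$$

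*Proof.* Under $P$, a Hermite monomial of degree $d$ in $Y_t$ has mean $\theta^d$ times its mean at $\xi$. For even $q$, expand $g^q$ in such monomials. Cauchy–Schwarz and (A1) give $E_Pg^q\le C\|g^q\|_{L^2(P_0)}$, and (F1) gives the first inequality.

Let $g_d$ be the top Hermite component of $g$. Given $\xi_t$, the top component of $g(Y_t)$ as a polynomial in $\varepsilon_t$ is $(1-\theta^2)^{d/2}g_d(\varepsilon_t)$. Thus $\|g_d\|_{L^2(P_0)}\le C\|g\|_{L^2(P)}$. By the first inequality, $\|g-g_d\|_{L^2(P)}\le C\|g\|_{L^2(P)}$. Induction on $d$ finishes the proof. ∎

**Lemma A.3.** *Invariant polynomials $F$ of bounded degree satisfy $\|F\|_{L^q(P)}\le C\|F\|_{L^2(P_0)}$ for each $q<\infty$.*

*Proof.* Expand $F$, of degree $d$, in $P$-orthonormal polynomials of the separate columns. Lemma A.2 verifies the moment condition of (F2). By symmetry, each influence of $F/\|F\|_{L^2(P)}$ is at most $d/T$. Therefore (F2) and (F3) give
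$$P\big(|F|\le\eta_n\|F\|_{L^2(P)}\big)\to0\quad\text{whenever }\eta_n\to0.$$

Suppose $\|F\|_{L^2(P_0)}=1$ and $\|F\|_{L^2(P)}\to\infty$ along a subsequence. The event $|F|>\|F\|_{L^2(P)}^{1/2}$ then has probability tending to zero under $P_0$ and to one under $Q$. This contradicts (2.1). The case $q=2$ follows, and (F2) gives the other cases. ∎

Direct calculation gives
$$E_PZ_H=\theta^{|H|}\,T(T-1)\cdots(T-r+1)\,(nT)^{-r/2}\,t_n(H).$$
By Lemma A.3, every $t_n(H)$ is bounded.

Define $\bar t_n(H)$ like $t_n(H)$, but require $\phi$ to be injective only on the neighbours of each period vertex. Group these maps by the unit vertices they identify. Each group contributes $n^{-(v-v')/2}t_n(H')$ for a pattern $H'$ with $v'$ unit vertices. Hence, for every pattern,
$$\bar t_n(H)=t_n(H)+O(n^{-1/2})=O(1).\tag{A.2}$$

The quantity $\bar t_n$ is multiplicative over components. Lemmas A.1 and A.3 therefore yield
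$$E_P\prod_b\mathrm{He}_{j_b}(\zeta_{H_b})\to\prod_b\delta_{H_b}^{j_b}.$$
These are the Hermite moments of independent $N(\delta_{H_b},1)$ variables. The method of moments gives the limit under $Q$. Lemma A.1 alone gives the limit under $P_0$.

## Appendix B. Proof that only basic patterns carry a signal

Let $H$ be connected. If a period vertex has just one neighbour, then $t_n(H)=0$ because $\xi$ has normal margins. We assume from now on that this does not happen.

Attach to each period vertex $s$ the tensor $\sqrt n\,E\prod_a\mathrm{He}_{k_{as}}(\xi_{i_a})$, indexed by its neighbours and set to zero when two indices coincide. By (A1), its squared norm is $O(n)$. Sum out each free index with weight $n^{-1/2}$, which does not increase the norm, and call the result $\Gamma^s$. If $H$ has $v_0$ shared vertices, then
$$\bar t_n(H)=n^{-v_0/2}\sum_\phi\prod_s\Gamma^s(\phi),\qquad\|\Gamma^s\|_F^2=O(n),\tag{B.1}$$
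where $\phi$ now runs over all maps of the shared vertices.

**Lemma B.1.** *If a period vertex $s$ has $k\ge1$ shared neighbours, then $\bar t_n(H)^2\le Cn^{-k/2}\|\Gamma^s\|_F^2$. In particular, $t(H)=0$ if $k\ge3$.*

*Proof.* Sum out all the other shared vertices to write $\bar t_n(H)=n^{-k/2}\langle\Gamma^s,K\rangle$. Delete $s$ and its free neighbours from $H$, and glue two copies of the remainder along the $k$ shared neighbours. The resulting pattern $H''$ has $\bar t_n(H'')=n^{-k/2}\|K\|_F^2$, which is bounded by (A.2). Apply Cauchy–Schwarz. ∎

For $k\in\{1,2\}$, the quantity $n^{-k/2}\|\Gamma^s\|_F^2$ is $\bar t_n$ of the basic pattern made of two copies of $s$ glued along their shared neighbours. This proves Corollary 3.1.

It remains to treat patterns that have a skeleton and $r\ge2$. Each $\Gamma^s$ is then a matrix or a vector, and we write $u^s$ for the vectors. The notation $a\prec b$ means $|a|\le C_\epsilon n^\epsilon b$ for every $\epsilon>0$. Put
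$$w_i^2=\sum_s(u_i^s)^2+n^{-1/2}\sum_s\sum_j\{(\Gamma^s_{ij})^2+(\Gamma^s_{ji})^2\}.$$
For each integer $m\ge1$, the quantities
$$n^{-1}\sum_{i,j}(\Gamma^s_{ij})^{2m},\qquad n^{-1/2}\sum_i(u^s_i)^{2m},\qquad n^{-1/2}\sum_i\Big\{n^{-1/2}\sum_j(\Gamma^s_{ij})^2\Big\}^m$$
and their transposed versions are values of $\bar t_n$. They are bounded by (A.2). Therefore
$$\max_{i,j}|\Gamma^s_{ij}|\prec1,\qquad\max_iw_i\prec1,\qquad\|w\|^2=O(\sqrt n).\tag{B.2}$$

**Lemma B.2.** *Let $\Gamma$ be one of these matrices or its transpose, and let $S=S_n$ be a set of units. The block $\Gamma_{SS}$ and the rows $\Gamma_{S\cdot}$ satisfy*
$$\|\Gamma_{SS}\|_F^2\prec|S|,\qquad\|\Gamma_{S\cdot}\|_{\rm op}^2\prec\sqrt{n|S|}.$$

*Proof.* We may assume $S$ is nonempty. We have $\Gamma=\sqrt n\,EW(\xi)$, where $W_{ii}=0$ and
$$W_{ij}(x)=\mathrm{He}_k(x_i)\mathrm{He}_l(x_j)\,n^{-m/2}\sum_{j_1,\dots,j_m}\prod_b\mathrm{He}_{k_b}(x_{j_b}).$$
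The sum runs over distinct indices outside $\{i,j\}$. If $d$ is the degree, $W(Y_t)$ has mean zero under $P_0$ and mean $\theta^d\Gamma/\sqrt n$ under $P$. For $\|M\|_F\le1$, all moments of $\langle M,W(Y_t)\rangle$ are bounded under both laws, by (F1) and Lemma A.2.

Let $M$ be a function of the first $\lfloor T/2\rfloor$ periods with $\|M\|_F\le1$. Let $V$ be the sum, over the remaining periods, of $\langle M,W(Y_t)\rangle$ truncated at $\pm n^\epsilon$. Truncation changes each conditional mean by $O(1/n)$. With $x=2|S|\log n$, Hoeffding's inequality gives
$$P_0(V>Cn^\epsilon\sqrt{nx})\le e^{-x}.$$

Suppose $V$ is unchanged by the permutations of units that fix $S$ pointwise. It then has at most $n^{|S|}$ relabelled versions. The event that one of them exceeds the threshold is symmetric in the units and has null probability at most $n^{-|S|}$. Under $P$,
$$V=\lceil T/2\rceil\,\theta^d\langle M,\Gamma\rangle/\sqrt n+O_p(\sqrt n).$$
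By (2.1), $\langle M,\Gamma\rangle/(n^\epsilon\sqrt x)$ cannot tend to infinity in probability along any subsequence. Taking $M=\Gamma_{SS}/\|\Gamma_{SS}\|_F$ proves the first bound.

For the second, choose a unit vector $u$ supported on $S$ with $\kappa:=\|\Gamma'u\|=\|\Gamma_{S\cdot}\|_{\rm op}$. By (B.1), $\kappa=O(\sqrt n)$. Put
$$X=\sum_{t\le T/2}W(Y_t)'u,\qquad M=uX'/\|X\|.$$
This choice gives $V$ the required symmetry. Under $P$, $E\|X\|^2=O(n^2)$. Also $\langle X,\Gamma'u\rangle$ has mean of exact order $\sqrt n\kappa^2$ and standard deviation $O(\sqrt n\kappa)$.

If $\kappa^2/(n^\epsilon\sqrt{nx})\to\infty$ along a subsequence, these estimates give $\langle M,\Gamma\rangle/(n^\epsilon\sqrt x)\to\infty$ in probability. This has just been excluded. ∎

A *marked graph* is a loopless multigraph whose edges carry matrices $\Gamma^s$ and whose vertices may carry marks. The *valence* of a vertex counts its edges and its marks. The weight of a map $\phi$ from the vertices to the units is the product of $|\Gamma^s_{\phi(a)\phi(b)}|$ over edges and $w_{\phi(a)}$ over marks.

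**Lemma B.3.** *Consider a marked graph with $m$ vertices.*

*(a) If all valences are at least two, the total weight is $\prec n^{m/2}$.*

*(b) Suppose two non-adjacent vertices, called roots, have valence at least one, and all others have valence at least two. The maps sending the roots to $i$ and $j$ have total weight $\prec n^{(m-2)/2}w_iw_j$.*

*Proof.* For any two of the matrices or their transposes, Cauchy–Schwarz gives
$$\sum_x|\Gamma_{ix}\tilde\Gamma_{jx}|\le\sqrt n\,w_iw_j,\qquad\sum_x|\Gamma_{ix}|w_x\le C\sqrt n\,w_i,\qquad\sum_xw_x^2\le C\sqrt n.$$
Thus a non-root vertex of valence two can be summed out at cost $C\sqrt n$. Each of its edges becomes a mark at the other end, so the other valences are unchanged.

If every non-root vertex has valence at least three, pick one. At most two of its edges end at a root of valence one. It therefore has a mark or an edge whose removal preserves the hypotheses. By (B.2), the removal costs a factor $\prec1$.

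Repeat these steps until no non-root vertex remains. In case (b), each root then carries at least one mark. ∎

**Proposition B.1.** *If the skeleton of $H$ is not a cycle, a path or a star, then $\bar t_n(H)\prec n^{-1/24}$.*

*Proof.* Call a vertex of the skeleton a *leaf* if it has just one neighbour. The other vertices form the *core*. Since the skeleton is not a star, the core is connected, has at least two vertices, and contains the neighbour of every leaf.

A leaf attached by one edge is an added vertex, and contributes a factor $u_i^s$ to (B.1). A leaf attached by several edges contributes, once summed out,
$$n^{-1/2}\sum_j\prod_s\Gamma^s_{ij}\prec w_i^2.$$
Record these two kinds of leaves by one and two marks respectively. Every core vertex now has valence at least two, with equality only if it has exactly two neighbours, each joined by a single edge. The skeleton is not a path or a cycle, so some core vertex has valence at least three. Call such vertices *branch vertices*.

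Let $S=\{i:w_i>n^{-1/6}\}$. By (B.2), $|S|=O(n^{5/6})$. For $A=\Gamma/\sqrt n$, (B.1) and Lemma B.2 give
$$\|A\|_F=O(1),\qquad\|\Gamma_{SS}\|_F^2\prec n^{5/6},\qquad\|A_{S\cdot}\|_{\rm op}\prec n^{-1/24}.\tag{B.3}$$

*Case 1: two branch vertices are adjacent.* Choose an edge between them, with matrix $\Gamma$. First consider the terms of (B.1) in which $|\Gamma_{ij}|\le n^{-1/12}$. Deleting the edge leaves all valences at least two. By Lemma B.3(a), these terms contribute $\prec n^{-1/12}$.

In the other terms, $|\Gamma_{ij}|\le n^{1/12}\Gamma_{ij}^2$. Bound any parallel edges by (B.2), and take the two ends as roots. Each has another neighbour in the skeleton, so Lemma B.3(b) applies. These terms contribute
$$\prec n^{-1+1/12}\sum_{i,j}\Gamma_{ij}^2w_iw_j\prec n^{-1+1/12}\big(n^{-1/6}\|\Gamma\|_F^2+\|\Gamma_{SS}\|_F^2\big)\prec n^{-1/12}.$$

*Case 2: no two branch vertices are adjacent.* The other core vertices form chains, and there is at least one chain. Each chain starts at a branch vertex and ends at a branch vertex or at a mark.

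Sum out the $l\ge1$ vertices of each chain exactly, with weight $n^{-1/2}$ each. The two types of chain give the factors
$$\sqrt n\,(A_0\cdots A_l)_{ij}\qquad\text{and}\qquad(A_0\cdots A_{l-1}u)_i ,$$
where each $A_b$ is some $\Gamma^s/\sqrt n$ or its transpose, and $u$ is some $u^s$. Row $i$ and column $i$ of $A_b$ have norm at most $n^{-1/4}w_i$, and $\|u\|=O(n^{1/4})$. The two factors are therefore $O(w_iw_j)$ and $O(w_i)$.

Each branch vertex thus receives at least three factors $w$. The terms in which some branch vertex lies outside $S$ contribute $\prec n^{-1/6}$.

In the remaining terms, keep the factor of one chain and bound all the others. If that chain joins distinct branch vertices, the contribution is
$$\prec n^{-1/2}\sum_{i,j\in S}|(A_0\cdots A_l)_{ij}|w_iw_j\le C\|(A_0)_{S\cdot}\|_{\rm op}\|A_1\cdots A_l\|_F .$$
If it returns to its starting vertex, then $l\ge2$, since a single vertex would be a leaf. The contribution is
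$$\prec\sum_{i\in S}|(A_0\cdots A_l)_{ii}|\le\|(A_0)_{S\cdot}\|_{\rm op}\|A_1\|_F\|A_2\cdots A_l\|_F .$$
If it ends at a mark, the contribution is
$$\prec n^{-1/2}\sum_{i\in S}|(A_0\cdots A_{l-1}u)_i|w_i\le C\|(A_0)_{S\cdot}\|_{\rm op}.$$
All three are $\prec n^{-1/24}$ by (B.3). ∎

This proves Theorem 3.1(i), except for the finiteness of $\sigma$, which is obtained next.

## Appendix C. Proof of the likelihood ratio expansion

At a regular point, $\liminf_nD_n(K)\ge p$ for every $K$. This is trivial if $p=0$. Otherwise, compare with rational points increasing to $(\theta,\tau)$ and use continuity.

Now $D_n(K)\le Q(L>K)$ and $P_0(L>K)\le1/K$. Together with (2.1), this shows that for $K_n\to\infty$ slowly enough, the invariant events
$$B_n=\{L>K_n\}$$
satisfy $P_0(B_n)\to0$ and $Q(B_n)\to p$. From now on $p<1$.

**Lemma C.1.** *Let $\zeta$ be a finite vector of the $\zeta_H$ with $H$ connected, and let $\delta$ be the corresponding vector of shifts. For bounded continuous $f$ and standard normal $N$,*
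$$E_Q[f(\zeta)1_{B_n}]\to p\,Ef(N+\delta).$$

*Proof.* We may assume $p>0$, so that $p$ is continuous at $(\theta,\tau)$. Choose $\tau_1>\tau$ with $p(\theta,\tau_1)<1$, and put $\gamma=\tau/\tau_1$.

Draw $Y^+$ from the alternative with $T_1=\lfloor\tau_1n\rfloor$ periods, and let $Y$ consist of $T$ of its columns, chosen uniformly. Appendix A applies to both samples. Write $\zeta^+$ and $\delta^+$ for the quantities belonging to $Y^+$. With $\gamma_H=\gamma^{r(H)/2}$ we have $\delta_H=\gamma_H\delta_H^+$.

*Step 1: the two conditional laws.* Put
$$F=\prod_H\mathrm{He}_{j_H}(\zeta_H-\delta_H),\qquad R=\sum_Hj_H\,r(H),$$
and define $F^+$ likewise. For every pattern $G$, averaging over the choice of columns gives
$$E[Z_G(Y)\mid Y^+]=(\gamma^{r(G)/2}+o(1))Z_G(Y^+).$$
Use Lemmas A.1 and A.3 and the identity $\mathrm{He}_j(x-\delta)=\sum_m\binom jm(-\delta)^{j-m}\mathrm{He}_m(x)$. They give, in $L^2$,
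$$E[F\mid Y^+]=\gamma^{R/2}F^++o(1).\tag{C.1}$$

Up to $o(1)$, $F$ is a combination of statistics $Z_G$ with $r(G)\le R$. It is therefore a sum of symmetric Hoeffding components $F_0,\dots,F_R$ in the i.i.d. columns. Conditioning on $Y^+$ keeps these orthogonal and multiplies $\|F_m\|_2^2$ by $\binom Tm/\binom{T_1}m\to\gamma^m$.

The norms of $F$ and $F^+$ have the same limit, so (C.1) gives
$$\sum_{m\le R}(\gamma^m-\gamma^R)\|F_m\|_2^2\to0.$$
Hence $F=F_R+o(1)$. Conditioning $F_R$ on $Y^+$ and then on $Y$ multiplies it by $\binom TR/\binom{T_1}R$. Using (C.1) again, we obtain
$$E[F^+\mid Y]=\gamma^{R/2}F+o(1).\tag{C.2}$$

Let $q(x,x^+)$ be the Gaussian density with means $(\delta,\delta^+)$, unit variances, correlation $\gamma_H<1$ between $x_H$ and $x_H^+$, and no other correlations. Relations (C.1) and (C.2) give convergence of all conditional moments to those of $q$. By the method of moments and tightness, for every bounded continuous $h$,
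$$E[h(\zeta,\zeta^+)\mid Y^+]=\int h(x,\zeta^+)q(x\mid\zeta^+)\,dx+o_p(1),$$
$$E[h(\zeta,\zeta^+)\mid Y]=\int h(\zeta,x^+)q(x^+\mid\zeta)\,dx^++o_p(1).$$

*Step 2: reweighting.* First let $f\ge0$ and $Ef(N+\delta)=1$. Denote the marginals of $q$ by $q_1$ and $q_2$, and take
$$h(x,x^+)=\min\Big\{K,\ f(x)\frac{q_1(x)q_2(x^+)}{q(x,x^+)}\Big\}.$$
The first integral in Step 1 is at most one. The second is a continuous function $f_K(\zeta)$, and $f_K\uparrow f$ as $K\to\infty$.

Put $g=\Pr(Y\in B_n\mid Y^+)$. For $\eta>0$, the invariant event $\{g>\eta\}$ has null probability at most $P_0(B_n)/\eta\to0$. Also $\Pr(Y\in B_n,\ g\le\eta)\le\eta$. By (2.1),
$$E[f_K(\zeta)1_{B_n}]=E[h1_{B_n}]+o(1)\le E[h1_{\{g>\eta\}}]+K\eta+o(1)\le p(\theta,\tau_1)+K\eta+o(1).$$
Let $n\to\infty$, then $\eta\downarrow0$, then $K\uparrow\infty$, and finally $\tau_1\downarrow\tau$. This gives $\limsup E_Q[f(\zeta)1_{B_n}]\le p$.

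By scaling, adding constants and using $Q(B_n)\to p$, we get $\limsup E_Q[f(\zeta)1_{B_n}]\le pEf(N+\delta)$ for every bounded continuous $f$. Apply this to $f$ and $-f$. ∎

### C.1 Main calculations

Under $P_0$, take any further subsequence along which $(L,(\zeta_H)_H)$ converges in law, with $H$ ranging over all connected patterns. Call the limit $(L_\infty,N)$. Since $E_0(L\wedge K)=1-D_n(K)$, we have $EL_\infty=1-p$.

The variables $L1_{B_n^c}$ have the same limit in law, and their means tend to $1-p$. They are therefore uniformly integrable.

We claim that $L_\infty$ is a function of $N$. Let $L'$ be the likelihood ratio at $(\theta',\tau)$, where $\theta'>\theta$. Adding Gaussian noise shows that $L=U_{\theta/\theta'}L'$. Hence
$$M_n:=U_{\theta/\theta'}(L'\wedge K)\le L\wedge K.$$
The part of $M_n$ of Hermite degree above $d$ has $L^2$ norm at most $K(\theta/\theta')^d$. The rest is a combination of finitely many $Z_G$ with bounded coefficients. By Lemma A.1, any joint limit $M$ of $M_n$ is a function of $N$.

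Moreover $M\le L_\infty$, and
$$E(L_\infty-M)\le\limsup_nE_0(L'-K)_+-p .$$
Letting $K\to\infty$ and then $\theta'\downarrow\theta$ sends this bound to zero, by regularity. The claim follows.

For bounded continuous $f$ depending on finitely many coordinates, uniform integrability and Lemma C.1 give
$$E[L_\infty f(N)]=\lim E_Q[f(\zeta)1_{B_n^c}]=(1-p)\,Ef(N+\delta).$$
Thus $L_\infty/(1-p)$ is a density of the law of $N+\delta$ with respect to that of $N$. The Cameron–Martin theorem implies $\sum_H\delta_H^2<\infty$ and
$$L_\infty=(1-p)\exp\Big(\sum_H\delta_HN_H-\tfrac12\sum_H\delta_H^2\Big).$$
By Appendix B only basic patterns contribute. The limit is the same for every further subsequence. Truncating the series at $|H|\le J$ and letting $J$ grow slowly proves (ii).

Finally, for any test $\psi$ and any $k\ge0$,
$$E_Q\psi\le Q(B_n)+E_0(L1_{B_n^c}-k)_++kE_0\psi .$$
Take $k=(1-p)e^{\sigma z_\alpha-\sigma^2/2}$. For a test of asymptotic level $\alpha$, the upper limit of the right side is at most (3.1).

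The test in (iii) has size tending to $\alpha$. For $\sigma>0$ its power is $Q(B_n)+E_0[L1_{B_n^c}1\{\Lambda_n>\sigma z_\alpha\}]$, which tends to (3.1). For $\sigma=0$ its power tends to $p+(1-p)\alpha$. This completes the proof of Theorem 3.1. ∎

## Appendix D. Proofs of Theorem 4.1 and Proposition 3.1

Both proofs use the following bound under $H_0$. For each injective choice $\phi$ of $v$ units, let $K_\phi$ depend on those units only, and have conditional mean zero when any one of them is integrated out. Terms with different sets of units are orthogonal, so
$$E_0\Big(n^{-v/2}\sum_\phi K_\phi\Big)^2\le v!\,\max_\phi E_0K_\phi^2.\tag{D.1}$$

*Proof of Theorem 4.1.* Suppose first that the true slope is used. The rows of $\tilde Y$ are then independent $N(0,I_T)$ vectors. The quantity $E(\tilde Y_{it}-Y_{it})^2$ is the expected squared Wasserstein distance between the empirical laws of two independent normal samples, so it tends to zero. All moments are bounded, so the difference tends to zero in every $L^q$.

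Fix a basic $H$ and an assignment $\phi$. In the sum $T^{-r/2}\sum_\psi\prod\mathrm{He}_{k_{as}}$, replace the rows of $Y$ by those of $\tilde Y$ one at a time. Every period vertex has a neighbour other than the row being replaced. Hence, in the difference, terms whose maps $\psi$ have different images are orthogonal. Each term is uniformly $o(1)$ in $L^2$, and so is their normalised sum. By (D.1),
$$Z_H(\tilde Y)-Z_H(Y)\to0\quad\text{in }L^2.\tag{D.2}$$

Under (B) and $H_0$, $\hat\beta-\beta=O_p((nT)^{-1/2})$. Only boundedly many grid points lie within $C(nT)^{-1/2}$ of $\beta$. It therefore suffices to treat a deterministic sequence $b$ of such points.

Put $h_{it}=\tilde x_{it}'(b-\beta)$. Then $\sum h_{it}^2=O(1)$ and $\max h_{it}^2=O(1/n)$. Let $P'$ be the law under which the array $(\nu_{it}-h_{it})$ has the null distribution. Location shifts with bounded sum of squares and vanishing maximum give mutually contiguous laws when Fisher information is finite (Hájek and Šidák, 1967, Chapter VI). Applied to each of the finitely many densities, this shows that the null law is contiguous to $P'$.

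Put $V_{it}=\Phi^{-1}(G_i(\nu_{it}-h_{it}))$, and let $\bar V$ be $V$ truncated at $\pm\log n$. Under $P'$, the $V_{it}$ are i.i.d. standard normal and (D.2) applies. By contiguity,
$$Z_H(\tilde Y)-Z_H(\bar V)=o_p(1)\quad\text{under }H_0.$$

Under $H_0$, the law of $V_{it}$ is within Hellinger distance $C|h_{it}|$ of $N(0,1)$. Consequently $\bar V_{it}$ has bounded moments, and $|E\mathrm{He}_k(\bar V_{it})|\le C|h_{it}|+O(n^{-2})$ for $k\ge1$. The error densities are bounded, so $\bar V_{it}-Y_{it}\to0$ in probability, uniformly in $i$ and $t$. We may therefore write
$$\mathrm{He}_k(\bar V_{it})=\mathrm{He}_k(Y_{it})+d^k_{it}+e^k_{it}.$$
Here $d^k_{it}$ is a centred function of $\nu_{it}$ that is uniformly $o(1)$ in $L^2$, and the $e^k_{it}$ are constants with $\sum_{i,t}(e^k_{it})^2=O(1)$.

Expand $Z_H(\bar V)$ as a multilinear form in distinct cells, with one slot for each adjacent pair $(a,s)$. There are at least two slots, and (A.1) applies. Contracting one slot with $e^k$ leaves a tensor of norm $O(n^{-1/2})$, so every term containing a factor $e$ is $o(1)$ in $L^2$. By orthogonality, so is every remaining term containing a factor $d$. Hence $\tilde\zeta_H-\zeta_H=o_p(1)$.

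Under $P'$ we have $E\tilde\zeta_H^2\le1$. By Markov's inequality and contiguity, the tail of the series $LM_{\rm rank}$ is negligible under $H_0$. This proves (i).

If $p=0$, these approximations also hold under $Q$, and (ii) follows from Theorem 3.1. Likewise $LM_{\rm rank}\Rightarrow\sum w_H(N_H+\delta_H)^2$ under $Q$. If some test has limiting power above $\alpha$, then $\sigma>0$. By Corollary 3.1, one of the shifts in this sum is then nonzero. A noncentral chi-square variable is strictly stochastically larger than a central one, which proves (iii). ∎

*Proof of Proposition 3.1.* The centred and normalised rows $u_i$ are independent and uniform on the unit sphere of a space of dimension $T'=T-1$. Put $\rho_{ij}=u_i'u_j$ and $B_i=u_iu_i'-I/T'$. With $\sum^*$ denoting a sum over distinct indices, let
$$N_j=\sum\nolimits^*\operatorname{tr}(B_{i_1}\cdots B_{i_j}),\qquad S_j=\sum\nolimits^*\rho_{i_1i_2}\cdots\rho_{i_ji_1}.$$

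Write $z_{ab}=T^{-1/2}\sum_tY_{at}Y_{bt}$, so that $\sqrt T\rho_{ab}-z_{ab}\to0$ in every $L^q$. Expanding the trace shows that $T^{j/2}\operatorname{tr}(B_1\cdots B_j)$ equals $z_{12}^2-1$ for $j=2$, and $z_{12}\cdots z_{j1}$ for $j=3,4$, up to $o(1)$ in $L^2$. The argument of Lemma A.1, applied to the $z_{ab}$, gives the same approximation for the kernel of $Z_{C_j}$. By (D.1), $N_j=c^{j/2}Z_{C_j}+o(1)$ in $L^2$.

Let $\equiv$ denote equality up to constants and terms that are $o(1)$ in $L^2$. Substituting $u_iu_i'=B_i+I/T'$ gives
$$S_2\equiv N_2,\qquad S_3\equiv N_3+3cN_2,\qquad S_4\equiv N_4+4cN_3+6c^2N_2.$$
We have $\operatorname{tr}R_T^2=n+S_2$ and
$$\operatorname{tr}R_T^4=n+6S_2+4S_3+S_4+2\sum\nolimits^*\rho_{ij}^2\rho_{il}^2+\sum\nolimits^*\rho_{ij}^4.$$
The last sum has variance $O(n^2T^{-4})$, because distinct correlations are pairwise independent.

With $\eta_{ij}=\rho_{ij}^2-1/T'$,
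$$\sum\nolimits^*\rho_{ij}^2\rho_{il}^2\equiv2cN_2+\sum\nolimits^*\eta_{ij}\eta_{il}.$$
In the second moment of the remainder, a term vanishes if some index appears only once. The terms on three indices total $O(n^3T^{-4})$. The four-cycles total $O(n^4T^{-6})$, because
$$E[\eta_{ij}\eta_{il}\mid u_j,u_l]=\frac{2\eta_{jl}}{T'(T'+2)}.$$
The remainder is therefore negligible, and collecting terms gives
$$\operatorname{tr}R_T^4\equiv N_4+4(1+c)N_3+2(3c^2+8c+3)N_2.\qquad∎$$
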